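\documentclass[11pt,leqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs,url,enumitem,float}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{table}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}

\title{\Large\bf An elementary proof of the finite-sample error bounds\\
for a Galerkin estimator of drift potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We consider Nakano's Galerkin estimator for the drift potential of a
Langevin diffusion observed at discrete times.  Its finite-sample error
bounds were derived from the scalar and matrix Bernstein inequalities.
We prove them without quoting any concentration inequality.  The bounds
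involve the centered Gram matrices only through their operator norms.
It is therefore enough to expand a trace moment, discard the terms in
which some trajectory occurs exactly once, and bound the rest by a
product of scalar series.  This one computation controls both the matrix
and the right-hand side of the Galerkin system.  The hypotheses are
unchanged, the constants are explicit, and the conclusion is slightly
stronger than the original one.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider how accurately the potential $U$ in
\begin{equation}
\label{eq:sde}
 dX_t=\nabla U(t,X_t)\,dt+\sigma\,dW_t,\qquad t\in[0,T],
\end{equation}
can be estimated from $N$ independent trajectories recorded on a common,
possibly irregular time grid.  The process $W$ is a standard Brownian
motion in $\R^d$, and the constant $\sigma>0$ is known.
Nakano \cite{nak:2026} expands $-U$ in $J$ basis functions and derives,
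from an inverse control problem, a linear system $B\alpha^*=-A$ for the
coefficients.  The underlying loss is that of entropic action matching
\cite{nek-etal:2023}, and the stationary case is score matching
\cite{hyvarinen:2007}.  The main result of that paper,
\cite[Thm.~11]{nak:2026}, bounds the errors of the empirical versions
$\hat A$, $\hat B$ and $\hat\alpha^*$, with separate terms for sampling
and for time quadrature.

The hard part is that the sample fluctuation of $\hat B$ in operator norm
is $O(b_{\rm op}\sqrt{\log(JN)/N})$, where $b_{\rm op}$ bounds the
centered contribution of one trajectory.  Working entry by entry loses a
factor $J$, and a net on the sphere replaces $\log J$ by $J$.
The proof in \cite{nak:2026} quotes the matrix Bernstein inequality
\cite[Thm.~6.17]{wainwright:2019}, which is derived from Lieb's concavity
theorem \cite{lieb:1973,tropp:2012}.  Other routes to such a bound use
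the Golden--Thompson inequality \cite{ahlswede-winter:2002,oliveira:2010},
other trace inequalities \cite{mackey-etal:2014,tropp:2016}, or the
uniform smoothness of Schatten norms \cite{naor:2012}.
For $\hat A$, \cite{nak:2026} uses a second tool, the scalar Bernstein
inequality \cite[Thm.~2.8.1]{vershynin:2018}, once for the interior part
and once for the boundary part of each coordinate.

Our contribution is a complete proof that needs none of these results.
The matrix Bernstein inequality keeps track of a matrix variance, but no
such variance appears in the theorem.  We may therefore bound each
product of random matrices by the product of their norms, after which
the factors commute and the multinomial formula finishes the
computation.  A vector is a matrix with one column, so the same
computation treats $\hat A$ as a whole.

We do not claim a new concentration inequality.  For vectors, our
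exponential estimate is that of Pinelis and Sakhanenko
\cite{pinelis-sakhanenko:1986}; see also \cite[Thm.~3.1]{pinelis:1994}.
For symmetric matrices, the resulting tail bound also follows from the
Ahlswede--Winter method \cite[\S3.7]{tropp:2012}.  Estimating the trace
of an even power term by term appears in the work of Tomczak-Jaegermann
\cite{tomczak:1974}, and discarding indices that occur once is the
classical moment method \cite[\S2.1]{tao:2012}.  The point here is that
these two devices, in their crudest form, give the whole theorem.  The
short deterministic steps, on quadrature and on the perturbed linear
system, follow \cite{nak:2026} and are proved again below.

Section~\ref{sec:methods} defines the estimator,
Section~\ref{sec:theory} states and proves the bounds, and
Section~\ref{sec:discussion} compares the argument with the existing
ones.

\section{Methods}\label{sec:methods}

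We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator
norm of a real matrix, and $\sigma_{\min}$ for the smallest singular
value.  The two norms agree on column vectors.  All hypotheses are those
of \cite{nak:2026} and keep their labels.

\subsection{The Galerkin system}\label{sec:system}

Fix basis functions $\psi_1,\ldots,\psi_J\in C^{1,2}([0,T]\times\R^d)$.
The model and the basis are subject to three conditions.
\begin{itemize}[leftmargin=3em]
\item[(H1)] The initial value $X_0$ is square integrable and independent
of $W$.  Equation \eqref{eq:sde} admits a strong solution $X$, pathwise
unique, with $\E\int_0^T|\nabla U(t,X_t)|^2\,dt<\infty$.
\item[(P1)] Uniformly in $t$, the functions $\psi_j$, $\partial_t\psi_j$
and $\Delta\psi_j$ are $O(1+|x|^2)$, and $\nabla\psi_j$ is $O(1+|x|)$.
\item[(P2)] If $\sum_j\alpha_j\nabla\psi_j(t,X_t)=0$ holds
$dt\otimes\mathbb{P}$-almost everywhere, then $\alpha=0$.
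\end{itemize}
Let $\psi$ and $\zeta$ be the column vectors with entries $\psi_j$ and
$\zeta_j=-\partial_t\psi_j-\frac{\sigma^2}{2}\Delta\psi_j$, and let $G$
be the symmetric matrix with entries
$G_{j\ell}=(\nabla\psi_j)^\tp\nabla\psi_\ell$.  Set
\begin{equation}
\label{eq:AB}
 A=\int_0^T\E\zeta(t,X_t)\,dt+\E\psi(T,X_T)-\E\psi(0,X_0),
 \qquad
 B=\int_0^T\E G(t,X_t)\,dt.
\end{equation}
These are finite by (P1), because \eqref{eq:sde} and (H1) give
$\sup_t\E|X_t|^2<\infty$.  For $\alpha\ne0$, condition (P2) gives
$\alpha^\tp B\alpha=\E\int_0^T|\sum_j\alpha_j\nabla\psi_j(t,X_t)|^2\,dt>0$.
Thus $B$ is positive definite, and we put
\[
 c_B=\sigma_{\min}(B)>0,\qquad \alpha^*=-B^{-1}A.
\]

\subsection{The estimator}\label{sec:estimator}

The data are the values of independent copies $X^{(1)},\ldots,X^{(N)}$ of
$X$ on a deterministic grid $0=t_0<\cdots<t_K=T$ with largest step
$\Delta t$.  Time integrals are approximated with weights $w_k\ge0$ such
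that $\sum_kw_k=T$ and
\begin{equation}
\label{eq:quad}
 \Bigl|\sum_{k=0}^Kw_k\varphi(t_k)-\int_0^T\varphi(t)\,dt\Bigr|
 \le C_QT\|\varphi^{(p)}\|_\infty(\Delta t)^p
 \qquad\text{for all }\varphi\in C^p([0,T]).
\end{equation}
Trajectory $i$ contributes one vector and one symmetric matrix,
\begin{align*}
 Z_i&=\sum_{k=0}^Kw_k\,\zeta(t_k,X^{(i)}_{t_k})
      +\psi(T,X^{(i)}_T)-\psi(0,X^{(i)}_0),\\
 M_i&=\sum_{k=0}^Kw_k\,G(t_k,X^{(i)}_{t_k}).
\end{align*}
For a Tikhonov parameter $\lambda\ge0$, define
\begin{equation}
\label{eq:estimator}
 \hat A=\frac1N\sum_{i=1}^NZ_i,\qquad
 \hat B=\frac1N\sum_{i=1}^NM_i,\qquad
 \hat\alpha^*=-(\hat B+\lambda I)^{-1}\hat A,
\end{equation}
the last whenever the inverse exists.  The potential is estimated by
$-\sum_j\hat\alpha^*_j\psi_j$.

\section{Theoretical analysis}\label{sec:theory}

Section~\ref{sec:deviation} proves one deviation bound, and
Section~\ref{sec:error} applies it to the two averages in
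\eqref{eq:estimator}.  Both use the function
\[
 h(x)=e^x-1-x=\sum_{n\ge2}\frac{x^n}{n!},\qquad x\ge0.
\]
The series shows that $h(x)$ and $h(\sqrt x)$ are increasing convex
functions of $x$, and that $h(sx)\le s^2h(x)$ for $0\le s\le1$.

\subsection{A deviation bound for vectors and matrices}
\label{sec:deviation}

\begin{prop}[Deviation of an average]
\label{prop:deviation}
Let $\xi_1,\ldots,\xi_N$ be independent centered random $J\times m$
matrices with $\E h(\|\xi_i\|)\le1$.  Then, for $0\le s\le1$,
\[
 \mathbb{P}\Bigl(\Bigl\|\frac1N\sum_{i=1}^N\xi_i\Bigr\|>2s\Bigr)
 \le2m\,e^{-Ns^2}.
\]
\end{prop}

\begin{proof}
The hypothesis makes all moments of $\|\xi_i\|$ finite.
Put $S=\sum_i\xi_i$.  The $m\times m$ matrix $S^\tp S$ is positive
semidefinite with largest eigenvalue $\|S\|^2$.  Hence, for every integer
$q\ge0$,
\[
 \|S\|^{2q}\le\tr\bigl[(S^\tp S)^q\bigr]
 =\sum_{i_1,\ldots,i_{2q}=1}^N
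  \tr\bigl[\xi_{i_1}^\tp\xi_{i_2}\cdots
           \xi_{i_{2q-1}}^\tp\xi_{i_{2q}}\bigr],
\]
where the empty product is the identity.
In a given term, let $n_i$ be the number of occurrences of the index $i$.
If some $n_i=1$, the term is linear in $\xi_i$ with coefficients
independent of $\xi_i$, so its mean is zero.
Every other term is the trace of an $m\times m$ matrix of norm at most
$\prod_i\|\xi_i\|^{n_i}$, so its mean is at most
$m\prod_i\E\|\xi_i\|^{n_i}$.
There are $(2q)!/\prod_in_i!$ terms with given multiplicities
$n_1+\cdots+n_N=2q$.  Multiplying by $s^{2q}/(2q)!$, summing over $q$,
and then dropping the parity constraint, we obtain
\begin{equation}
\label{eq:cosh}
 \E\cosh(s\|S\|)
 \le m\sum_{\substack{n_1,\ldots,n_N\in\{0,2,3,\ldots\}\\
                      n_1+\cdots+n_N\ \text{even}}}\
      \prod_{i=1}^N\frac{s^{n_i}\E\|\xi_i\|^{n_i}}{n_i!}
 \le m\prod_{i=1}^N\bigl(1+\E h(s\|\xi_i\|)\bigr).
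\end{equation}
The right-hand side is at most $m(1+s^2)^N\le me^{Ns^2}$.
On the event $\|S\|>2Ns$ we have $\cosh(s\|S\|)\ge\frac12e^{2Ns^2}$, so
Markov's inequality gives the claim.
\end{proof}

\subsection{Error analysis}\label{sec:error}

For a real random variable $Y$, let
$\|Y\|_{\exp}=\inf\{c>0:\E e^{|Y|/c}\le2\}$ be the sub-exponential norm,
which is written $\|Y\|_{\psi_1}$ in \cite{nak:2026}.

\begin{thm}[Finite-sample bounds with explicit constants]
\label{thm:main}
In the setting of Section~\ref{sec:methods}, suppose that the following
hold.
\begin{itemize}[leftmargin=3em]
\item[\rm(S1)] $\kappa:=\max_j\sup_{t\in[0,T]}
\max\bigl\{\|\zeta_j(t,X_t)\|_{\exp}^2,\,
\|\psi_j(t,X_t)\|_{\exp}^2\bigr\}$ is finite.
\item[\rm(S2)] $b_{\rm op}:=\operatorname*{ess\,sup}\|M_1-\E M_1\|$ is
finite.
\item[\rm(S3)] All the maps $t\mapsto\E\zeta_j(t,X_t)$ and
$t\mapsto\E G_{j\ell}(t,X_t)$ belong to $C^p([0,T])$, and their $p$-th
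derivatives are at most $D_p$ in absolute value.
\end{itemize}
If $N\ge\log(JN)$, then with probability at least $1-4/N$ we have both
\begin{align}
\label{eq:epsA}
 |\hat A-A|&\le\varepsilon_A
 :=4(T+2)\sqrt{\frac{J\kappa\log N}{N}}+\sqrt J\,C_QTD_p(\Delta t)^p,\\
\label{eq:epsB}
 \|\hat B-B\|&\le\varepsilon_B
 :=2b_{\rm op}\sqrt{\frac{\log(JN)}{N}}+J\,C_QTD_p(\Delta t)^p.
\end{align}
Whenever these two inequalities hold and $\varepsilon_B\le c_B/2$, we
have $\sigma_{\min}(\hat B)\ge c_B/2$ and, for every $\lambda\ge0$,
\begin{equation}
\label{eq:alpha}
 |\hat\alpha^*-\alpha^*|
 \le\frac{2(\varepsilon_A+\varepsilon_B|\alpha^*|)}{c_B}
   +\frac{2\lambda|\alpha^*|}{c_B+2\lambda}.
\end{equation}
\end{thm}

\begin{rem}[Relation to the original statement]
\label{rem:original}
In \cite[Thm.~11]{nak:2026} the sample terms are
$C(1+T)\sqrt{J\kappa\log(JN)/N}$ and $Cb_{\rm op}\sqrt{\log(JN)/N}$, the
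sample size satisfies $N\ge N_0\log(JN)$, and the probability is at least
$1-6/N$, for unspecified absolute constants $C$ and $N_0$.  Everything
else is the same.  Step~(iii) below applies to arbitrary upper bounds
$\varepsilon_A$ and $\varepsilon_B$ for the two errors, so the original
theorem follows in full with $C=8$ and $N_0=1$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Step (i): sample fluctuation.
If $\kappa=0$ then $\hat A=\E\hat A$ almost surely, and if $b_{\rm op}=0$
then $\hat B=\E\hat B$ almost surely.  In bounding each fluctuation we may
thus take the corresponding constant to be positive.

Since $h(1)<1$, Proposition~\ref{prop:deviation} applies to
$\xi_i=(M_i-\E M_i)/b_{\rm op}$ with $m=J$ and
$s=\sqrt{\log(JN)/N}\le1$.  Outside an event of probability at most
$2/N$, it gives
\begin{equation}
\label{eq:flucB}
 \|\hat B-\E\hat B\|\le2b_{\rm op}\sqrt{\log(JN)/N}.
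\end{equation}

For $\hat A$, let $\mathcal{C}$ be the set of random vectors $Y$ in $\R^J$
with $\E h(|Y|)\le1$.  This set is convex.  If it contains $Y$, it also
contains $-Y$ and, by Jensen's inequality, $\E Y$.
Let $V$ be either $\zeta(t,X^{(i)}_t)$ or $\psi(t,X^{(i)}_t)$.
By (S1) and monotone convergence, $\E e^{|V_j|/\sqrt\kappa}\le2$.
The convexity of $h(\sqrt x)$ and the bound $h(x)\le e^x-1$ then give
\[
 \E h\Bigl(\frac{|V|}{\sqrt{J\kappa}}\Bigr)
 \le\frac1J\sum_{j=1}^J\E h\Bigl(\frac{|V_j|}{\sqrt\kappa}\Bigr)\le1,
\]
that is, $V/\sqrt{J\kappa}\in\mathcal{C}$.
Now $Z_i-\E Z_i$ is a combination of vectors $\pm V$ and $\pm\E V$ with
nonnegative weights of total $2(\sum_kw_k+2)=2(T+2)$.  Therefore
\[
 \frac{Z_i-\E Z_i}{2(T+2)\sqrt{J\kappa}}\in\mathcal{C}.
\]
We apply Proposition~\ref{prop:deviation} to these $N$ independent
vectors with $m=1$ and $s=\sqrt{(\log N)/N}\le1$.  Outside an event of
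probability at most $2/N$, it gives
\begin{equation}
\label{eq:flucA}
 |\hat A-\E\hat A|\le4(T+2)\sqrt{J\kappa(\log N)/N}.
\end{equation}

Step (ii): quadrature.
The two $\psi$ terms cancel in $\E\hat A-A$.  Hence every entry of
$\E\hat A-A$ and of $\E\hat B-B$ is the quadrature error of a function
listed in (S3), and by \eqref{eq:quad} its absolute value is at most
$\delta:=C_QTD_p(\Delta t)^p$.  It follows that
$|\E\hat A-A|\le\sqrt J\,\delta$ and $\|\E\hat B-B\|\le J\delta$.
Adding these to \eqref{eq:flucA} and \eqref{eq:flucB} proves
\eqref{eq:epsA} and \eqref{eq:epsB} with probability at least $1-4/N$.

Step (iii): the linear system.
Suppose that $|\hat A-A|\le\varepsilon_A$ and
$\|\hat B-B\|\le\varepsilon_B\le c_B/2$.  For every unit vector $y$ we
have $y^\tp\hat By\ge c_B-\varepsilon_B\ge c_B/2$, so all eigenvalues of
the symmetric matrix $\hat B$ are at least $c_B/2$.  Since
$A+B\alpha^*=0$,
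\[
 (\hat B+\lambda I)(\hat\alpha^*-\alpha^*)
 =(A-\hat A)+(B-\hat B)\alpha^*-\lambda\alpha^*.
\]
Taking norms gives
$(c_B/2+\lambda)|\hat\alpha^*-\alpha^*|
\le\varepsilon_A+\varepsilon_B|\alpha^*|+\lambda|\alpha^*|$,
which implies \eqref{eq:alpha}.
\end{proof}

\begin{rem}[Unbounded gradients]
\label{rem:unbounded}
The proof does not need the $M_i$ to be bounded.  Condition (S2) can be
dropped if $b_{\rm op}$ is replaced by any $b>0$ with
$\E h(\|M_1-\E M_1\|/b)\le1$.  For example, suppose that
$\bigl\||\nabla\psi_j(t,X_t)|^2\bigr\|_{\exp}\le\gamma$ for some
$\gamma>0$ and all $j$ and $t$.  As $M_1$ is positive semidefinite,
\[
 \|M_1\|\le\tr M_1=\sum_{j,k}w_k|\nabla\psi_j(t_k,X^{(1)}_{t_k})|^2.
\]
Convexity gives $\E h(\|M_1\|/(TJ\gamma))\le1$, and centering as in
Step~(i) shows that $b=2TJ\gamma$ is admissible.
\end{rem}

\section{Discussion and conclusion}\label{sec:discussion}

\subsection{Scope and limitations}

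Independence across trajectories is used only in
Proposition~\ref{prop:deviation}.  Dependence along a trajectory is
absorbed by convexity, which is where the nonnegativity of the weights
enters.  As in \cite{nak:2026}, the theorem says nothing about a single
long trajectory.

Proposition~\ref{prop:deviation} is not a substitute for the matrix
Bernstein inequality in general.  For symmetric summands, the variance
parameter in \eqref{eq:cosh} is $\sum_i\E\|\xi_i\|^2$, which can be much
larger than the matrix variance $\|\sum_i\E\xi_i^2\|$.  Under (S2), the
bound available for either quantity, with $\xi_i=M_i-\E M_i$, is
$Nb_{\rm op}^2$.  This is why the cruder argument loses nothing here.

\subsection{Comparison with existing proofs}

We know of no earlier proof of the theorem other than the one in
\cite{nak:2026}.  Further proofs could be assembled by substituting
another known matrix inequality into it.  Table~\ref{tab:routes} lists
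what each choice would rest on.

\begin{table}[H]
\centering
\caption{Routes to a bound of the form \eqref{eq:flucB}.}
\label{tab:routes}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{p{0.37\textwidth}p{0.55\textwidth}}
\toprule
Route & Main ingredients\\
\midrule
Matrix Bernstein \cite{tropp:2012,wainwright:2019}
 & Lieb's concavity theorem, matrix cumulant bounds\\
Ahlswede--Winter \cite{ahlswede-winter:2002,oliveira:2010}
 & Golden--Thompson inequality\\
Exchangeable pairs \cite{mackey-etal:2014}
 & Matrix Stein pairs, a mean value trace inequality\\
Matrix Khintchine \cite{tropp:2016}
 & Symmetrization, a GM--AM trace inequality, a further step from the
   mean to the tail\\
Smooth norms \cite{naor:2012,pinelis:1994}
 & Uniform smoothness of Schatten norms, a martingale inequality in
   smooth spaces\\
\midrule
Proposition~\ref{prop:deviation}
 & Submultiplicativity of the norm, the multinomial formula\\
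\bottomrule
\end{tabular}
\end{table}

The first five routes are designed to give more, such as sharper variance
parameters or dependent summands.  The last gives only what the theorem
needs.  It also replaces the scalar Bernstein inequality, the splitting
of $\hat A$ into interior and boundary parts, and the union bound over
the resulting $2J$ events.

\subsection{Summary}

Both sampling bounds follow from the single expansion \eqref{eq:cosh},
used with one column for $\hat A$ and with $J$ columns for $\hat B$.
As by-products, the constants become explicit, the dimension disappears
from the logarithm in \eqref{eq:epsA}, and the boundedness in (S2) can be
relaxed to an exponential moment.

\end{document}
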